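# High-Dimensional Tensor Discriminant Analysis: Optimal Rates for Each Missingness Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training tensors are often incomplete, and some entries are lost far more often than others. For linear discriminant analysis with a Tucker low-rank discriminant tensor, Chen, Han and Li obtained the rate $\mathrm{DF}/n_0$, where DF is the model dimension and $n_0$ is the smallest pairwise observation count. That rate describes the worst pattern with a given $n_0$. We determine the minimax rate for each fixed pattern and each Tucker rank, in terms of two explicit sums of inverse observation counts. A polynomial-time classifier attains it under a weaker signal condition, without knowing the rank. When entries are observed independently with probability $p$, the leading term improves from $\mathrm{DF}/(np^2)$ to $\mathrm{DF}/(np)$. For bounded ranks of at least two, we also find the rate when no signal condition is imposed.

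**Keywords:** tensor classification; missing data; Tucker rank; Kronecker covariance; minimax rate.

## 1 Introduction

Multiway measurements in imaging and monitoring are seldom complete, and the losses are seldom uniform. A faulty sensor damages a whole fiber of the array, while transmission errors remove scattered entries. These patterns can have very different effects on a classifier.

Chen, Han and Li (2024a), henceforth CHL, studied two tensor normal classes whose discriminant tensor $\mathcal B\in\mathbb R^{d_1\times\cdots\times d_M}$ has low Tucker rank. Let $n_0$ be the smallest number of subjects in which two entries of a common fiber are both observed. In the notation of Section 2, their main estimation bound is

$$\|\hat{\mathcal B}-\mathcal B\|_F^2\lesssim \frac{\mathrm{DF}}{n_0}+\frac{\Delta^2d_{\max}^2}{n_0d},\tag{1.1}$$

under the signal condition

$$\sigma_m^2\gtrsim\frac{d_m+d_{-m}}{n_0}+\frac{\|\mathcal D_{(m)}\|^2d_{\max}^2}{n_0d},\qquad m\le M.\tag{1.2}$$

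They bound the excess misclassification risk by a multiple of $\mathrm{DF}/n_0$, with the factor $e^{-(1/8+o(1))\Delta^2}$ when the separation $\Delta$ diverges.

Their matching lower bound uses one pattern, in which $n_0$ subjects are complete and the rest are absent. For other patterns the rate can be far too large, since a single badly observed entry determines $n_0$. This paper gives upper and lower bounds for the pattern actually observed.

### 1.1 Contributions

*Method.* We estimate the mode-wise covariances by pooling all observed pairs, with a correction for the different scales of the fibers. We project the mean difference to low rank before applying the estimated precision operator.

*Theory.* We introduce two functionals of the pattern, $V$ for the means and $W$ for the covariance. We show that the minimax excess risk is of order

$$\Delta^{-1}e^{-\Delta^2/8}\,\{V+\Delta^2(W+v_*)\},\tag{1.3}$$

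where $v_*$ is essentially the largest inverse marginal count. The result covers every Tucker rank, in the regime where the braces are at most $\min(1,\Delta^2)$. Section 4 gives the precise conditions. The gain over CHL is a factor $1/p$ under independent missingness and can be of the order of a side length under structured missingness.

The signal condition also improves. The second term of (1.2) is removed. For cubes of side $q$ and bounded rank, $q^{M-1}$ in the first term becomes $q^{M/2}$ once each entry is observed $C\log d$ times in each class. Section 5 removes the signal condition altogether.

### 1.2 Related Work

The closest work is CHL. Chen, Han and Li (2024b) treat CP low rank with complete data. For vectors, Cai and A. Zhang (2016) and Cai and L. Zhang (2019) study covariance estimation and sparse discriminant analysis through the smallest pairwise count. Bing and Wegkamp (2022) study the role of $\Delta$ in latent factor models. Kronecker covariances are estimated from incomplete matrices by Zhou (2020) and from complete tensors by He and Cheng (2026).

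Our low-rank step is the orthogonal iteration of De Lathauwer et al. (2000), analyzed by Zhang and Xia (2018) and Luo et al. (2021). The threshold $q^{M/2}$ is familiar from tensor SVD with independent noise. Debiasing a Gram matrix with independent observations is also a known device (Xia et al., 2021). Tangent-space noise appears in the inference theory of Ma and Xia (2024), and fiber sums of variances appear in the multinomial bounds of Tang et al. (2026).

Section 5 uses the injective norm estimate of Dai and Wang (2026), which follows Latała et al. (2018) and Boedihardjo (2024). To our knowledge, none of these works gives matching discriminant analysis bounds for an arbitrary fixed pattern.

### 1.3 Organization

Section 2 describes the model and Section 3 the classifier. Section 4 states the main theorems, Section 5 treats weak signals, and Section 6 concludes. Proofs and lemmas are in the supplementary material.

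## 2 Tensor Classification

### 2.1 Tensor Preliminaries

Let $M\ge2$, $d_m\ge2$, $d=\prod_m d_m$ and $d_{-m}=d/d_m$. A *cell* is an index $I=(i_1,\dots,i_M)$. The mode-$m$ unfolding of $\mathcal T$ is $\mathcal T_{(m)}\in\mathbb R^{d_m\times d_{-m}}$. Its columns are the mode-$m$ *fibers*, and $jt$ denotes the cell in row $j$ and column $t$. Matrices of size $d\times d$ act on tensors through vectorization. We write $\|\cdot\|$ for the Euclidean or spectral norm.

The Tucker rank is the vector of ranks of the unfoldings. Throughout, $\mathbf r=(r_1,\dots,r_M)$ is the Tucker rank of some nonzero tensor. With $r=\prod_m r_m$, this implies $r_m\le\min(d_m,r/r_m)$. Put $\mathrm{DF}=r+\sum_m d_mr_m$.

### 2.2 Classification with a Fixed Missingness Pattern

Class $k\in\{1,2\}$ has prior probability $\pi_k$ and law $N(\mathcal M_k,\Sigma)$. Here $\Sigma=\bigotimes_m\Sigma_m$ has eigenvalues in $[1/C_0,C_0]$, for a known $C_0\ge2$. Constants $c,C$ depend only on $M$ and $C_0$. Define

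$$\mathcal D=\mathcal M_2-\mathcal M_1\ne0,\quad \mathcal M=\tfrac12(\mathcal M_1+\mathcal M_2),\quad \mathcal B=\Sigma^{-1}\mathcal D,\quad \Delta^2=\langle\mathcal B,\mathcal D\rangle,\quad \tau=\log\frac{\pi_2}{\pi_1}.$$

We assume that $\mathcal B$, and hence $\mathcal D$, has Tucker rank at most $\mathbf r$. Let $\sigma_m$ be the smallest nonzero singular value of $\mathcal B_{(m)}$.

The Bayes rule assigns a test tensor $z$ to class 2 when $\langle z-\mathcal M,\mathcal B\rangle+\tau\ge0$. As in CHL, the test tensor is complete. We write $\mathcal E(\delta)$ for the misclassification probability of a rule $\delta$ minus that of the Bayes rule.

We have $n_k$ independent, partly observed subjects from class $k$. Let $n^{(k)}_{IJ}$ count those in which cells $I$ and $J$ are both observed, and let $n_I^{(k)}=n_{II}^{(k)}$. Set

$$v_I=\frac1{n_I^{(1)}}+\frac1{n_I^{(2)}},\qquad N_{m,jl}=\sum_{t=1}^{d_{-m}}\big(n^{(1)}_{jt,lt}+n^{(2)}_{jt,lt}\big).$$

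**Assumption 1.** The pattern is independent of the tensors, and we condition on it. It satisfies $n_I^{(k)}\ge2$ and $N_{m,jl}\ge1$ for all indices.

This assumption is in force throughout. It allows $n_0=0$.

A *box* is a set of cells $A_1\times\cdots\times A_M$ with $|A_m|=r_m$. A *bundle* is a union, for some $m$, of $r_m$ mode-$m$ fibers that pass through one box. Our two functionals are

$$V=\max_{\Omega\text{ a box or a bundle}}\ \sum_{I\in\Omega}v_I,\qquad W=\max_{m,j}\sum_{l=1}^{d_m}\frac1{N_{m,jl}}.$$

We also use

$$v_*=\max_Iv_I,\qquad w_*=\max_{m,j,l}N_{m,jl}^{-1},\qquad \gamma=\max_{k\ne m}\frac{d_kd_m}{d}\le1.$$

Note that $v_*\le V\le \mathrm{DF}\,v_*$, that $w_*\le W$, and that $V$ is nondecreasing in $\mathbf r$.

## 3 Pooled Tensor LDA with Tucker Low-Rank Structure

### 3.1 Pooled Precision Operator

Let $\nu=\operatorname{tr}\Sigma/d$, and let $\Lambda_m$ be the multiple of $\Sigma_m$ with trace $\nu d_m$. Then $\Sigma=\nu^{1-M}\bigotimes_m\Lambda_m$. The mode-$m$ fiber $t=(t_k)_{k\ne m}$ has covariance $h_t\Lambda_m$, where $h_t=\prod_{k\ne m}(\Lambda_{k,t_kt_k}/\nu)$. The average of these covariances is $\Lambda_m$, so its eigenvalues lie in $[1/C_0,C_0]$.

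Let $\bar{\mathcal X}^{(k)}$ be the cellwise mean of the observed values in class $k$. Let $\hat\varepsilon_I\in\mathbb R^{n_1+n_2}$ contain the residuals at cell $I$ from these means, with zeros for missing values. Put

$$c_{IJ}=\sum_{k=1}^2n_{IJ}^{(k)}\left(1-\frac1{n_I^{(k)}}-\frac1{n_J^{(k)}}+\frac{n_{IJ}^{(k)}}{n_I^{(k)}n_J^{(k)}}\right).\tag{3.1}$$

Let $\hat\nu$ be the average of $\|\hat\varepsilon_I\|^2/c_{II}$ over all cells, and $\hat\nu_{k,j}$ its average over the slice $i_k=j$. Clip both to $[1/C_0,C_0]$. Define

$$\hat h_t=\prod_{k\ne m}\frac{\hat\nu_{k,t_k}}{\hat\nu},\qquad \hat\Lambda_{m,jl}=\frac{\sum_t\langle\hat\varepsilon_{jt},\hat\varepsilon_{lt}\rangle}{\sum_t\hat h_t\,c_{jt,lt}}.$$

The factors $\hat h_t$ are needed because different pairs $(j,l)$ may be observed on fibers of different scales.

Form $\hat\Lambda_m^-$ by inverting the eigenvalues of $\hat\Lambda_m$ that are at least $1/(2C_0)$ and setting the others to zero. Our estimate of $\Sigma^{-1}$ is

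$$\hat\Theta=\hat\nu^{M-1}\bigotimes_m\hat\Lambda_m^-.$$

### 3.2 Low-Rank Discriminant Tensor

Let $\bar{\mathcal D}=\bar{\mathcal X}^{(2)}-\bar{\mathcal X}^{(1)}$. There are two initializations.

- **Version A.** Take $\bar{\mathcal D}'=\bar{\mathcal D}''=\bar{\mathcal D}$ and $\lambda_m=C_1v_*(d_m+d_{-m})$.
- **Version B.** Split the subjects into two groups by fair coin tosses. Let $\bar{\mathcal D}'$ and $\bar{\mathcal D}''$ be the mean differences in the two groups, with empty means set to zero. Take $\lambda_m=C_1v_*(d_m+\sqrt d)$.

**Algorithm 1.**

1. Let $\hat r_m$ be the number of singular values of $\bar{\mathcal D}'_{(m)}(\bar{\mathcal D}''_{(m)})^\top$ above $\lambda_m$. Let $\hat P_m$ project onto the corresponding left singular vectors.
2. Repeat $\lceil\log_2d\rceil$ times: simultaneously for all $m$, replace $\hat P_m$ by the projector onto the top $\hat r_m$ left singular vectors of $\bar{\mathcal D}_{(m)}(\bigotimes_{k\ne m}\hat P_k)$.
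3. Return $\hat{\mathcal D}=\bar{\mathcal D}\times_{m=1}^M\hat P_m$ and $\hat{\mathcal B}=\hat\Theta\hat{\mathcal D}$.

Let $\hat{\mathcal M}=(\bar{\mathcal X}^{(1)}+\bar{\mathcal X}^{(2)})/2$, and let $\hat\tau$ be any estimate of $\tau$, such as $\log(n_2/n_1)$. The classifier $\hat\delta$ chooses class 2 when $\langle z-\hat{\mathcal M},\hat{\mathcal B}\rangle+\hat\tau\ge0$.

## 4 Theoretical Results for Each Pattern

The two versions require, respectively, the following conditions for all $m$:

$$\text{(A)}\quad\sigma_m^2\ge C_2v_*(d_m+d_{-m}),\qquad\qquad\text{(B)}\quad\sigma_m^2\ge C_2v_*(\sqrt d+\mathrm{DF}).$$

Put $p_0=\sum_me^{-d_m}$ for Version A, and $p_0=\sum_me^{-d_m}+4de^{-1/(8v_*)}$ for Version B.

**Theorem 1 (Discriminant tensor).** There are constants $C_1,C_2$ such that the following holds for either version under its signal condition. For every $x\ge1$, with probability at least $1-Ce^{-x}-p_0$, Algorithm 1 finds the Tucker rank of $\mathcal B$ and

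$$\|\hat{\mathcal B}-\mathcal B\|_F^2\le C\big\{V+xv_*+\Delta^2(W+xw_*+x\gamma v_*)\big\}.$$

**Remark 1.** Suppose each class supplies a fixed fraction of the observations of every cell. Some such balance is needed for the pooled count $n_0$ to control both class means. Then $v_*\lesssim1/n_0$ and $N_{m,jl}\ge n_0d_{-m}$, so

$$V\lesssim\frac{\mathrm{DF}}{n_0},\qquad W+\gamma v_*\lesssim\frac{d_{\max}^2}{n_0d}.$$

Thus (1.2) implies (A), and Theorem 1 implies (1.1) for fixed $x$. For growing $x\le\min_md_m$, only the term $x\gamma\Delta^2v_*$ can exceed (1.1), and by at most a factor $x$.

Write $\psi(\Delta)=\Delta^{-1}e^{-\Delta^2/8}$.

**Theorem 2 (Upper bound on the excess risk).** Under the conditions of Theorem 1, with probability at least $1-Ce^{-x}-2p_0$,

$$\mathcal E(\hat\delta)\le C\psi(\Delta)\,\rho\,e^{C\rho},\qquad \rho=V+xv_*+\Delta^2(W+xw_*+xv_*)+(\hat\tau-\tau)^2.$$

For the lower bound, let $\mathcal H(\Delta_0,\sigma)$ be the set of parameters from Section 2 with equal priors, $\Delta_0/2\le\Delta\le2\Delta_0$ and $\min_m\sigma_m\ge\sigma$. Let $W^+$ be defined like $W$, with $N_{m,jl}+d_{-m}$ in place of $N_{m,jl}$.

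**Theorem 3 (Lower bounds for each pattern).** Fix the pattern and $\mathbf r$. Suppose that either $\sigma=0$ or $\max(4\sigma^2,V)\le\Delta_0^2/r_{\max}$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, $M$ and $C_0$, such that

$$\inf_{\tilde{\mathcal B}}\sup_{\mathcal H(\Delta_0,\sigma)}\mathbb P\Big(\|\tilde{\mathcal B}-\mathcal B\|_F^2\ge c_\alpha\min\{V+\Delta_0^2W,\ \Delta_0^2\}\Big)\ge1-\alpha,$$

$$\inf_{\tilde\delta}\sup_{\mathcal H(\Delta_0,\sigma)}\mathbb P\Big(\frac{\mathcal E(\tilde\delta)}{\psi(\Delta)}\ge c_\alpha\min\{V+\Delta_0^2(W^++v_*),\ \Delta_0^2,\ 1\}\Big)\ge1-\alpha.$$

If the second infimum is restricted to linear rules, $W^+$ may be replaced by $W$.

The restriction on $\Delta_0$ is automatic, up to constants, for a tensor of rank exactly $\mathbf r$ that satisfies (B). The quantity $W^+$ appears because a nonlinear rule can learn about $\Sigma$ from the complete test tensor. If all $N_{m,jl}\ge d_{-m}$, then $W^+\ge W/2$. This holds whenever $n_0\ge1$, and hence whenever the CHL estimator is defined.

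**Remark 2 (Optimality).** Fix $x$, take $\hat\tau=0$, and let the class in Theorem 3 satisfy (A) or (B). If $V+\Delta_0^2(W+v_*)\le\min(1,\Delta_0^2)$, Theorems 2 and 3 match and give (1.3). They match among linear rules for every pattern, and among all rules when every $N_{m,jl}\ge d_{-m}$. In this regime they determine, up to constants, the factor $e^{o(\Delta^2)}$ left unspecified by CHL. For estimation, the rate $V+\Delta^2W$ is minimax whenever $W\le1$ and $\gamma\Delta^2v_*\lesssim V+\Delta^2W$. The last condition holds if $\Delta$ is bounded.

**Remark 3 (Independent missingness).** Let $n_1=n_2=n$, and observe each entry independently with probability $p$. Suppose $np$ and $np^2d/d_{\max}$ both exceed $C\log d$. Chernoff bounds give, with high probability,

$$V\asymp\frac{\mathrm{DF}}{np},\qquad W\asymp\frac{d_{\max}^2}{np^2d},\qquad n_0\lesssim np^2.$$

For a $q\times q\times q$ tensor with $\Delta\asymp1$ and $p\ge q^{-2}$, the minimax rate is therefore $\mathrm{DF}/(np)$. The CHL bound is larger by at least the order of $1/p$.

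**Remark 4 (Position of the missing entries).** Take a $q\times q\times q$ tensor with $q\ge3$, bounded rank and $\Delta\asymp1$. Observe some damaged cells in only the first $n'$ of the $n$ subjects in each class, and all other cells completely. If the damaged cells form one fiber, the rate is $q/n'$. If they form a Latin square, so that each fiber contains one of them, the rate is $q/n+1/n'$. The second pattern has $q$ times as many damaged cells, yet its risk can be $q$ times smaller. Both patterns have the same $n_0$.

## 5 Extension to Weak Signals

Without a signal condition, replace $\hat{\mathcal D}$ by a best Frobenius approximation of $\bar{\mathcal D}$ with Tucker rank at most $\mathbf r$. For $M=2$ this is a truncated SVD. For $M\ge3$ we do not claim that it is efficiently computable.

Order the $v_I$ as $v_{(1)}\ge v_{(2)}\ge\cdots$, and set

$$L=\max_kv_{(k)}\log(ek),\qquad \Phi=\min\Big\{\frac r{r_{\max}}(V+L),\ \mathrm{DF}\,v_*\Big\}.$$

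**Theorem 4.** For this estimator, the error bounds of Theorems 1 and 2 hold with $\Phi$ in place of $V$, with $p_0=0$, and with no condition on the $\sigma_m$. If all $r_m\ge2$, Theorem 3 holds for $\sigma=0$ with $V+L$ in place of $V$.

For bounded ranks of at least two, dropping the signal condition therefore changes $V$ to $V+L$, for every pattern. In the Latin square example the rate becomes $q/n+(\log q)/n'$. When the $v_I$ are comparable, $\Phi\asymp V$ for all ranks, so the signal condition has no effect on the rate.

## 6 Conclusion

The cost of missing data in tensor LDA is determined by marginal counts along boxes and bundles, and by pair counts pooled across fibers. Two gaps remain in the small-error regime. We have not shown that a nonlinear rule can attain $W^+$ when $W^+\ll W$. When the ranks grow, the counts are very uneven and no signal condition holds, our bounds may differ by a factor $r/r_{\max}$.

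# Supplementary Material

## A Proofs of the Main Theorems

Let $\mathcal T$ have Tucker rank exactly $\mathbf r$. Write $P_m$ for the projector onto the column space of $\mathcal T_{(m)}$, $R_m$ for an orthonormal basis of its row space, and $s_m$ for its smallest nonzero singular value. We use three measures of a noise tensor $\mathcal Z$:

$$\zeta_{\mathcal T}(\mathcal Z)=\|\mathcal Z\times_{m=1}^MP_m\|_F+\sum_m\|\mathcal Z_{(m)}R_m\|_F,$$

$$\xi(\mathcal Z)=\sup\{\langle\mathcal Z,\mathcal Y\rangle:\|\mathcal Y\|_F\le1,\ \mathcal Y\text{ has Tucker rank at most }2\mathbf r\},$$

$$\omega_m(\mathcal Z)=\sup\Big\{\Big\|\mathcal Z_{(m)}\Big(\bigotimes_{k\ne m}Q_k\Big)\Big\|:Q_k\text{ an orthogonal projector of rank at most }2r_k\Big\}.$$

By definition, $\omega_m(\mathcal Z)\le\min\{\|\mathcal Z_{(m)}\|,\xi(\mathcal Z)\}$.

The centered complete data $\varepsilon$ have covariance $\preceq C_0I$. Moreover $\bar{\mathcal D}-\mathcal D=F\varepsilon$ for a matrix $F$ with $FF^\top=\operatorname{diag}(v_I)$. Hence

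$$\operatorname{Cov}(\bar{\mathcal D}-\mathcal D)\preceq C_0\operatorname{diag}(v_I).\tag{A.1}$$

The same bound holds for $\hat{\mathcal M}-\mathcal M$, so Lemma B.1 applies to both.

### A.1 Proof of Theorem 1

The algorithm does not use $\mathbf r$, and $V$ and DF are monotone in it. We may therefore take $\mathbf r$ to be the exact rank. Let $P_m,R_m,s_m$ belong to $\mathcal D$, so that $s_m\ge\sigma_m/C_0$. Put $\mathcal Z=\bar{\mathcal D}-\mathcal D$ and $\zeta=\zeta_{\mathcal D}(\mathcal Z)$.

We apply Lemma B.1(ii) and (iii) at level $3d_m$, at most ten times for each $m$. The total failure probability is at most $\sum_me^{-d_m}$. In particular,

$$\omega_m(\mathcal Z)^2\le Cv_*\min(d_m+d_{-m},\mathrm{DF}).$$

Under (A) or (B), this gives $\omega_m(\mathcal Z)\le\eta s_m$, where the constant $\eta$ is as small as we wish if $C_2$ is large.

**Step I. Initialization.** In Version B, Hoeffding's inequality shows that each group receives at least a quarter of every count $n_I^{(k)}$, except with probability $4de^{-1/(8v_*)}$. Given such a split, $\mathcal Z'=\bar{\mathcal D}'-\mathcal D$ and $\mathcal Z''=\bar{\mathcal D}''-\mathcal D$ are independent and satisfy (A.1) with $4C_0$. In Version A both equal $\mathcal Z$.

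The matrix in step 1 of the algorithm is $K+E$, where

$$K=(\bar{\mathcal D}'_{(m)}R_m)(\bar{\mathcal D}''_{(m)}R_m)^\top,\qquad E=\mathcal Z'_{(m)}(I-R_mR_m^\top)(\mathcal Z''_{(m)})^\top.$$

In Version A, $\|E\|\le\|\mathcal Z_{(m)}\|^2\le Cv_*(d_m+d_{-m})$. In Version B, Lemma B.1(iii) applied conditionally on $\mathcal Z''$ gives

$$\|E\|\le C\sqrt{v_*d_m}\,\|\mathcal Z''_{(m)}\|\le Cv_*(d_m+\sqrt d).$$

The same lemma bounds $\|\mathcal Z'_{(m)}R_m\|$ and $\|\mathcal Z''_{(m)}R_m\|$ by $C\sqrt{v_*d_m}$. Choose $C_1$ and then $C_2$ so that these two norms are at most $s_m/10$ and $\|E\|\le\lambda_m\le s_m^2/10$.

Now $K$ has rank $r_m$, and its nonzero singular values are at least $0.81s_m^2$. Weyl's inequality gives $\hat r_m=r_m$. Let $P_K$ project onto the columns of $K$. Since $(I-P_K)\mathcal D_{(m)}R_m=-(I-P_K)\mathcal Z'_{(m)}R_m$, we have $\|P_K-P_m\|\le1/10$. Since $\|(I-\hat P_m)K\|\le2\|E\|$, we have $\|\hat P_m-P_K\|\le1/4$. Thus $\|\hat P_m-P_m\|\le1/2$.

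**Step II. Contraction.** Suppose that $\|\hat P_k-P_k\|\le1/2$ for all $k$, and put

$$\kappa=\sum_k\|(I-\hat P_k)\mathcal D_{(k)}\|_F.$$

Fix $m$, and let $\Pi=\bigotimes_{k\ne m}\hat P_k$, $A=\mathcal D_{(m)}\Pi$ and $E=\mathcal Z_{(m)}\Pi$. The columns of $R_m$ lie in the range of $\bigotimes_{k\ne m}P_k$, so $\sigma_{\min}(\Pi R_m)\ge2^{-M}$. Hence $A$ has rank $r_m$ and column projector $P_m$, and $\sigma_{r_m}(A)\ge2^{-M}s_m$. Its row space has the orthonormal basis $R=\Pi R_m(R_m^\top\Pi R_m)^{-1/2}$.

Let $P^+$ and $Q^+$ be the leading left and right projectors of rank $r_m$ for $A+E$. We have $\|(I-P^+)(A+E)\|\le\|E\|$, and therefore

$$\|(I-P^+)A\|\le2\omega_m(\mathcal Z).\tag{A.2}$$

For small $\eta$ this gives $\|P^+-P_m\|\le1/2$, so the hypothesis of this step persists.

Following Wedin's argument, write

$$(I-P^+)AR=(I-P^+)(A+E)(I-Q^+)R-(I-P^+)ER.$$

Since $\|E\|\le\sigma_{r_m}(A)/2$, it follows that

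$$\|(I-P^+)A\|_F\le\tfrac12\|A(I-Q^+)\|_F+\|ER\|_F.$$

Adding the transposed inequality yields $\|(I-P^+)A\|_F\le2(\|ER\|_F+\|P_mE\|_F)$. Using $\sigma_{\min}(\Pi R_m)\ge2^{-M}$ and then Lemma B.2(i),

$$\|(I-P^+)\mathcal D_{(m)}\|_F\le C\big(\|\mathcal Z_{(m)}\Pi R_m\|_F+\|P_m\mathcal Z_{(m)}\Pi\|_F\big)\le C(\zeta+\eta\kappa).$$

Sum over $m$. For small $\eta$, one iteration replaces $\kappa$ by at most $C\zeta+\kappa/2$.

By (A.2), the value after the first iteration is at most $C\sum_m\sqrt{r_m}\,\omega_m(\mathcal Z)\le C\sqrt{dv_*}$. Here we used $r_m(d_m+d_{-m})\le2d$. After $\lceil\log_2d\rceil$ iterations, therefore, $\kappa\le C(\zeta+\sqrt{v_*})$.

**Step III. Final error.** By telescoping, Lemma B.2(i) and Lemma B.1(i),

$$\|\hat{\mathcal D}-\mathcal D\|_F\le\kappa+\|\mathcal Z\times_{m=1}^M\hat P_m\|_F\le C\sqrt{V+xv_*}.$$

Finally,

$$\hat{\mathcal B}-\mathcal B=\hat\Theta(\hat{\mathcal D}-\mathcal D)+(\hat\Theta\Sigma-I)\mathcal B.\tag{A.3}$$

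Apply Lemma B.3 with $q=\max(x,2)$, Markov's inequality, and $\|\mathcal B\|_F^2\le C_0\Delta^2$. ∎

### A.2 Proof of Theorem 2

Let $f_1,f_2$ be the class densities, $f_0$ the density of $N(\mathcal M,\Sigma)$, and $s(z)=\langle z-\mathcal M,\mathcal B\rangle+\tau$. The excess risk is the integral of $|\pi_2f_2-\pi_1f_1|$ over the set where a rule differs from the Bayes rule $\delta^*$. Since $\sqrt{f_1f_2}=e^{-\Delta^2/8}f_0$,

$$\mathcal E(\delta)=2\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8}\,\mathbb E_{f_0}\big[|\sinh(s/2)|\,\mathbf 1\{\delta\ne\delta^*\}\big].\tag{A.4}$$

Fix the training data, and set

$$\epsilon=\|\Sigma^{1/2}(\hat{\mathcal B}-\mathcal B)\|_F,\qquad \mu=\langle\mathcal M-\hat{\mathcal M},\hat{\mathcal B}\rangle+\hat\tau-\tau.$$

Under $f_0$ we have $s=\tau+\Delta u$ with $u$ standard normal. The estimated score is $s+bu+y$, where $|b|\le\epsilon$ and $y$ is Gaussian, independent of $u$, with mean $\mu$ and variance at most $\epsilon^2$. The two rules can disagree only if $|s|\le2|y|$ or $|s|\le2\epsilon|u|$.

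The density of $s$ is $\phi(u)/\Delta$, where $\phi$ is the standard normal density. The first event thus contributes at most

$$C\Delta^{-1}\mathbb E(\cosh y-1)\le C\Delta^{-1}(e^{\epsilon^2/2}\cosh\mu-1)$$

to the expectation in (A.4). On the second event $\phi(u)\le\phi(s/(2\epsilon))$, so its contribution is at most

$$\Delta^{-1}\int|\sinh(s/2)|\,\phi\big(s/(2\epsilon)\big)\,ds\le C\Delta^{-1}\epsilon^2e^{\epsilon^2}.$$

Consequently,

$$\mathcal E(\hat\delta)\le C\psi(\Delta)(\epsilon^2+\mu^2)e^{\epsilon^2+|\mu|}.\tag{A.5}$$

Theorem 1 gives $\epsilon^2\le C\rho$. To bound $\mu$, put $\mathcal Z=\hat{\mathcal M}-\mathcal M$ and again let $\mathbf r$ be the exact rank. With the stated probability, a Gaussian tail bound and Lemma B.1 give

$$|\langle\mathcal Z,\mathcal B\rangle|\le C\Delta\sqrt{xv_*},\qquad \zeta_{\mathcal B}(\mathcal Z)\le C\sqrt\rho,\qquad \omega_m(\mathcal Z)\le\sigma_m.$$

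The Tucker rank of $\hat{\mathcal B}$ is at most $\mathbf r$, so Lemma B.2(ii) gives $|\langle\mathcal Z,\hat{\mathcal B}-\mathcal B\rangle|\le C\rho$. Hence $|\mu|\le C(\sqrt\rho+\rho)$, and (A.5) proves the claim. ∎

### A.3 Proof of Theorem 3

We construct three families indexed by vectors $a$ with $\|a\|\le\varrho$. Take $\varrho=1/8$ for estimation and $\varrho=\min(1,1/\Delta_0)/8$ for classification. Let $\mathbb P_a$ be the law of the data. Let $\ell_a$ be the loss at parameter $a$, either $\|\tilde{\mathcal B}-\mathcal B_a\|_F^2$ or $\mathcal E(\tilde\delta)/\psi(\Delta)$.

**Step I. Testing.** We use a variant of Assouad's argument. Suppose that, for weights $u_j>0$ and every value of the estimator or rule,

$$\mathrm{KL}(\mathbb P_a,\mathbb P_{a'})\le C\sum_j\frac{(a_j-a_j')^2}{u_j},\qquad \ell_a+\ell_{a'}\ge c\Delta_0^2\|a-a'\|^2.\tag{A.6}$$

Put $U=\sum_ju_j$, $K=\lceil4/\alpha\rceil$ and $\epsilon_j^2=\beta u_j\min(1,\varrho^2/U)$, with $\beta\le1/4$. Draw the $a_j$ independently and uniformly from $\{\epsilon_j/K,2\epsilon_j/K,\dots,\epsilon_j\}$. Then $\|a\|^2\le\beta\min(U,\varrho^2)$.

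For small $\beta=\beta(\alpha)$, Pinsker's inequality shows that changing one coordinate changes $\mathbb P_a$ by at most $1/K$ in total variation. Any estimator therefore guesses $a_j$ correctly with probability at most $2/K$. By Markov's inequality, with probability at least $1-\alpha$ its wrong coordinates carry at least half of $\sum_j\epsilon_j^2$.

Apply this to the grid point $\hat a$ that minimizes $\ell_{\hat a}$. Since $2\ell_a\ge\ell_a+\ell_{\hat a}$, with probability at least $1-\alpha$,

$$\ell_a\ge c_\alpha\Delta_0^2\min(U,\varrho^2).\tag{A.7}$$

The same then holds at some fixed grid point.

**Step II. Three families.** Each family starts from the class means $\mp\Delta_0e_0/2$, for a unit tensor $e_0$.

*Family 1 (mean direction).* Let $\Sigma=I$, and let $\Omega$ attain $V$. If $r_{\max}=1$, take $\Omega$ to be a bundle.

We first select $r_m$ mode-$m$ fibers. For a bundle, take its own fibers. For a box, let $m$ be a mode of largest rank, and choose $r_m$ distinct fibers through the box that use every element of each $A_k$, $k\ne m$. This is possible because $r_k\le r_m\le r/r_m$.

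Choose one cell of $\Omega$ on each selected fiber, with distinct $m$-th indices. Let $e_0$ be the normalized indicator of these cells. A uniformly random choice uses each cell with probability at most $1/2$. We can therefore arrange that the remaining cells $J\subset\Omega$ satisfy $\sum_{I\in J}v_I\ge V/2$.

The nonzero rows of each unfolding of $e_0$ have disjoint supports, so its nonzero singular values are at least $r_{\max}^{-1/2}$. In each mode, $e_0$ has the largest rank possible for a tensor supported on $\Omega$. These ranks are at most $\mathbf r$.

For $a$ supported on $J$, make $\mathcal B_a=\mathcal D_a=\Delta_0(e_0-a)$ by changing, at each cell, only the mean of the class observed less often there. Since $\min_kn_I^{(k)}\le2/v_I$, the KL bound holds with $u_I=v_I/\Delta_0^2$. Thus $V/2\le\Delta_0^2U\le V$.

On the grid, $\Delta_0\|a\|\le\sqrt V/2$. If $\sigma>0$, Weyl's inequality and the hypothesis give $\sigma_k\ge\Delta_0/(2\sqrt{r_{\max}})\ge\sigma$ for all $k$.

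*Family 2 (covariance).* Let $(m,j)$ attain $W$, and let $e_0$ be the indicator of a cell $jt_0$. Keep the means fixed. For $a\in\mathbb R^{d_m}$ with $a_j=0$, set

$$\Sigma_m=I+ae_j^\top+e_ja^\top,\qquad \Sigma_k=I\quad(k\ne m).$$

The eigenvalues lie in $[7/8,9/8]$. The tensor $\mathcal B_a$ is supported on fiber $t_0$, where it equals $\Delta_0(e_j-a)/(1-\|a\|^2)$.

Different mode-$m$ fibers are independent. The KL divergence contributed by one fiber of one subject is at most $C$ times the squared Frobenius distance between the observed covariance submatrices. The entry $a_l$ occurs there only if both $j$ and $l$ are observed. Hence $u_l=1/N_{m,jl}$ for $l\ne j$. Since $N_{m,jj}\ge N_{m,jl}$, we have $U\ge W/2$.

*Family 3 (intercept).* This family is needed only for classification with $\Delta_0\ge1$, because otherwise $\Delta_0^2v_*\le V$. Let $\Sigma=I$, and let $e_0$ be the indicator of a cell attaining $v_*$. Add $2a$, for a scalar $a$, to the mean of the class observed less often at that cell. The KL bound holds with $U=v_*$.

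Families 2 and 3 have rank one and $\|\mathcal B_a\|_F\ge\Delta_0/2\ge\sigma$. All three families have $\Delta\in[\Delta_0/2,2\Delta_0]$, so they lie in $\mathcal H(\Delta_0,\sigma)$.

**Step III. Separation.** For estimation, the second inequality in (A.6) is immediate in Family 1. In Family 2, $-a$ is the part of $\mathcal B_a$ orthogonal to $e_0$, divided by $\langle\mathcal B_a,e_0\rangle\ge\Delta_0$. This gives $\|a-a'\|\le2\|\mathcal B_a-\mathcal B_{a'}\|_F/\Delta_0$. The first assertion of the theorem now follows from (A.7).

For classification, write $z=(z_0,z_1)$, where $z_0=\langle z,e_0\rangle$ and $z_1$ is the orthogonal part. In Family 2, first suppose the test point consists of fiber $t_0$ alone. In each family the Bayes score is $z_0-b_a(z_1)$ times a factor of at least $\Delta_0/2$, with

$$b_a(z_1)=\langle a,z_1-\mathcal M_a\rangle,\qquad b_a(z_1)=\langle a,z_1\rangle,\qquad b_a(z_1)=a,$$

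respectively. Here $\mathcal M_a$ is the midpoint. It is orthogonal to $e_0$ with norm at most $1/16$ in Family 1, and it is zero in Family 2.

In Families 1 and 2, let $G$ be the set where $|\langle h,z_1\rangle|\le1$ for all $h\in\{a,a',\mathcal M_a,\mathcal M_{a'}\}$. In Family 3, let $G$ be the whole space. By Chebyshev's inequality, $G^c$ has standard Gaussian measure at most $1/16$. On $G$ we have $|b_a|,|b_{a'}|\le2$. On $[-2,2]\times G$, both reference densities $f_0$ are at least $c$ times the standard Gaussian density of $z_1$.

When $z_0$ lies between $b_a$ and $b_{a'}$, every rule disagrees with one of the two Bayes rules. Integrate (A.4) over that interval and use $|\sinh y|\ge|y|$. For standard Gaussian $z_1$, this gives

$$\ell_a+\ell_{a'}\ge c\Delta_0^2\,\mathbb E\big[(b_a-b_{a'})^2\mathbf 1_G\big]\ge c\Delta_0^2\big(1-\tfrac{\sqrt3}4\big)\mathbb E(b_a-b_{a'})^2\ge c'\Delta_0^2\|a-a'\|^2.$$

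The middle step uses Cauchy–Schwarz and $\mathbb EY^4\le3(\mathbb EY^2)^2$ for Gaussian $Y$. This proves (A.6).

It remains to restore the other test fibers in Family 2. They are independent of the label and of fiber $t_0$. Treat them as extra training data, which raises each $N_{m,jl}$ by at most $d_{-m}$, and choose $(m,j)$ to attain $W^+$. Then (A.7), at level $\alpha/2$, bounds the loss conditional on these fibers. The actual loss is the average of that conditional loss. By Markov's inequality, it is at least half the bound with probability at least $1-\alpha$.

For a linear rule, the other fibers enter only through one centered Gaussian summand. Either it vanishes, or its variances under $a$ and $a'$ have ratio in $[7/9,9/7]$. In both cases its two laws have common mass at least $1/2$. Integrating the separation inequality over this common part gives (A.6) without extra training data, so $W$ may be used.

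Taking the largest of the three bounds completes the proof. ∎

### A.4 Proof of Theorem 4

The best approximation satisfies $\|\hat{\mathcal D}-\mathcal D\|_F^2\le2\langle\bar{\mathcal D}-\mathcal D,\hat{\mathcal D}-\mathcal D\rangle$. By Lemma B.1(ii) and (iv),

$$\|\hat{\mathcal D}-\mathcal D\|_F\le2\xi(\bar{\mathcal D}-\mathcal D)\le C\sqrt{\Phi+xv_*}.$$

Also $|\langle\hat{\mathcal M}-\mathcal M,\hat{\mathcal B}-\mathcal B\rangle|\le\xi(\hat{\mathcal M}-\mathcal M)\|\hat{\mathcal B}-\mathcal B\|_F$. The upper bounds now follow from (A.3) and (A.5) as before.

For the lower bound, let $k$ attain $L$. If $k\le k_0(\alpha)$, then $L\le C_\alpha V$ and Theorem 3 suffices. Otherwise use the construction of Family 1, with $e_0$ the indicator of one of the $k$ cells with largest $v_I$ and $J$ the other $k-1$ cells. Take the hypotheses $a=\epsilon e_I$, $I\in J$, where $\epsilon^2=\beta\min(L/\Delta_0^2,\varrho^2)$.

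Each $\mathcal B_a$ has two nonzero entries, so its ranks are at most two. Pairwise KL divergences are at most $C\beta\log(ek)$. For small $\beta$ and large $k_0$, Fano's inequality gives $\hat a\ne a$ with probability at least $1-\alpha$. On this event, the separation inequality gives $\ell_a\ge c\Delta_0^2\epsilon^2$. ∎

## B Technical Lemmas

We use two standard Gaussian facts. First, if $X,Y$ are centered Gaussian and $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $\mathbb Ef(X)\le\mathbb Ef(Y)$ for convex $f$. Second, if $f\ge0$ is $\lambda$-Lipschitz and $\operatorname{Cov}X\preceq vI$, then $f(X)\le\mathbb Ef(X)+\lambda\sqrt{2vx}$ with probability at least $1-e^{-x}$, and $\|f(X)\|_{L^q}\le\mathbb Ef(X)+C\lambda\sqrt{vq}$.

Theorem 4 alone also uses the upper half of the two-sided injective norm estimate (Dai and Wang, 2026; Latała et al., 2018, for $M=2$), in the following form. If $\mathcal G$ has independent $N(0,v_I)$ entries, then

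$$\mathbb E\sup_{\|y_m\|\le1}\langle\mathcal G,y_1\otimes\cdots\otimes y_M\rangle\le C_M\Big\{\max_{\text{fibers }\Omega}\Big(\sum_{I\in\Omega}v_I\Big)^{1/2}+\mathbb E\max_I|\mathcal G_I|\Big\}.\tag{B.1}$$

**Lemma B.1.** Let $\mathcal Z$ be centered Gaussian with covariance $\preceq4C_0\operatorname{diag}(v_I)$. Fix a tensor $\mathcal T$ of Tucker rank $\mathbf r$ and a matrix $A$. Each bound below holds with probability at least $1-e^{-x}$.

- (i) $\zeta_{\mathcal T}(\mathcal Z)^2\le C(V+xv_*)$.
- (ii) $\xi(\mathcal Z)^2\le Cv_*(\mathrm{DF}+x)$.
- (iii) $\|\mathcal Z_{(m)}A\|\le C\sqrt{v_*}\,\big(\|A\|_F+\sqrt{d_m+x}\,\|A\|\big)$.
- (iv) $\xi(\mathcal Z)^2\le C\{(r/r_{\max})(V+L)+xv_*\}$.

*Proof.* By the two Gaussian facts, it suffices to bound the expectations for $\mathcal G$.

(i) The diagonal of $P_m$ is a convex combination of indicators of $r_m$-element sets. By multilinearity,

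$$\mathbb E\|\mathcal G\times_{m=1}^MP_m\|_F^2=\sum_Iv_I\prod_m(P_m)_{i_mi_m}\le V.$$

Next, $\mathbb E\|\mathcal G_{(m)}R_m\|_F^2=\sum_tf_tp_t$, where $f_t=\sum_jv_{jt}$ and $p_t=(R_mR_m^\top)_{tt}$. We have $\sum_tp_t=r_m$. Since $R_mR_m^\top\preceq\bigotimes_{k\ne m}P_k$, we also have $p_t\le\prod_{k\ne m}(P_k)_{t_kt_k}$. Multilinearity again gives

$$\sum_tf_tp_t\le V+\max_{\text{boxes}}\ \sum_{t\text{ through the box}}\Big(f_t-\frac V{r_m}\Big)_+\le2V.$$

For the last step, fewer than $r_m$ fibers through one box can have $f_t>V/r_m$, so they all lie in one bundle.

(ii) A tensor in the supremum is a multilinear function of a core in the Frobenius unit ball and $M$ factors in spectral unit balls. Nets of radius $1/(2M+2)$ for these balls capture at least half the supremum. Their product has at most $e^{C\,\mathrm{DF}}$ points. Each associated Gaussian variable has variance at most $v_*$, so $\mathbb E\xi(\mathcal G)\le C\sqrt{v_*\mathrm{DF}}$.

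(iii) Compare with independent $N(0,v_*)$ entries. For a standard Gaussian matrix $G$ with $d_m$ rows, Chevet's inequality gives $\mathbb E\|GA\|\le\|A\|_F+\sqrt{d_m}\|A\|$.

(iv) Expand a tensor of Tucker rank at most $2\mathbf r$ in orthonormal bases of its mode spaces, leaving out a mode with $r_m=r_{\max}$. This writes it as a sum of at most $2^{M-1}r/r_{\max}$ orthogonal rank-one tensors. By Cauchy–Schwarz, $\xi(\mathcal G)$ is at most $C\sqrt{r/r_{\max}}$ times the supremum in (B.1). Every fiber has total variance at most $V$. A union bound using $v_{(k)}\le L/\log(ek)$ gives $\mathbb E\max_I|\mathcal G_I|\le C\sqrt L$. ∎

The next lemma controls the noise along estimated subspaces.

**Lemma B.2.** Let $\mathcal T$ have Tucker rank $\mathbf r$, and suppose $\omega_m(\mathcal Z)\le\eta s_m$ for all $m$. Write $\zeta=\zeta_{\mathcal T}(\mathcal Z)$.

(i) Let $\hat P_k$ be orthogonal projectors of rank $r_k$, and put $\kappa=\sum_k\|(I-\hat P_k)\mathcal T_{(k)}\|_F$. Choose any $\tilde P_k\in\{P_k,\hat P_k\}$, and let $\Pi=\bigotimes_{k\ne m}\tilde P_k$. Then

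$$\max\big\{\|\mathcal Z\times_{k=1}^M\tilde P_k\|_F,\ \|\mathcal Z_{(m)}\Pi R_m\|_F\big\}\le\zeta+C\eta\kappa.$$

(ii) If $\mathcal T'$ has Tucker rank at most $\mathbf r$ and $\epsilon=\|\mathcal T'-\mathcal T\|_F$, then $|\langle\mathcal Z,\mathcal T'-\mathcal T\rangle|\le C(\zeta+\eta\epsilon)\epsilon$.

*Proof.* (i) We have $\|\hat P_k-P_k\|_F\le\sqrt2\,\kappa/s_k$. Replacing one $P_k$ by $\hat P_k$ changes the projected noise by at most $\omega_k(\mathcal Z)\|\hat P_k-P_k\|_F\le\sqrt2\,\eta\kappa$. This gives the first bound.

For the second, telescoping gives $\|(I-\Pi)R_m\|_F\le\|\mathcal T_{(m)}(I-\Pi)\|_F/s_m\le\kappa/s_m$. The columns of $(I-\Pi)R_m$ lie in $\bigotimes_{k\ne m}(\operatorname{range}P_k+\operatorname{range}\hat P_k)$. Hence $\|\mathcal Z_{(m)}(I-\Pi)R_m\|_F\le\eta\kappa$.

(ii) Choose projectors $\hat P_k$ of rank $r_k$ that fix $\mathcal T'$. Then $\|(I-\hat P_k)\mathcal T_{(k)}\|_F\le\epsilon$ and

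$$\mathcal T'-\mathcal T=(\mathcal T'-\mathcal T)\times_{k=1}^M\hat P_k-\sum_m\mathcal T\times_{k<m}\hat P_k\times_m(I-\hat P_m).$$

The $m$-th summand unfolds to $(I-\hat P_m)\mathcal T_{(m)}R_m(\Pi R_m)^\top$, where $\Pi$ uses $\hat P_k$ for $k<m$ and $P_k$ for $k>m$. Apply Cauchy–Schwarz and (i) to each of the $M+1$ terms. ∎

The last lemma controls the precision operator in a fixed direction. It does not require the covariance estimates to be consistent in spectral norm. Below, $\|X\|_q$ means $(\mathbb E\|X\|_F^q)^{1/q}$.

**Lemma B.3.** We have $\|\hat\Theta\|\le C$. For every fixed tensor $\mathcal T$ and every $q\ge2$,

$$\|(\hat\Theta\Sigma-I)\mathcal T\|_q\le C\chi\|\mathcal T\|_F,\qquad \chi^2=W+qw_*+q\gamma v_*.$$

*Proof.* The first claim follows from $\|\hat\Lambda_m^-\|\le2C_0$. For the second we may therefore assume $W\le1$ and $qw_*\le1$. Fix $m$ and omit it from $\Lambda$ and $N$.

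Let $\varepsilon_I$ contain the true centered values at cell $I$ for all subjects. Let $H_I$ project onto the vectors that vanish where $I$ is missing and sum to zero in each class. Then $\hat\varepsilon_I=H_I\varepsilon_I$, and direct multiplication gives $\operatorname{tr}(H_IH_J)=c_{IJ}$. If $n_{IJ}^{(k)}\ge1$, the bracket in (3.1) is at least $(1-1/n_I^{(k)})(1-1/n_J^{(k)})\ge1/4$.

Stack over fibers, writing $\varepsilon_j=(\varepsilon_{jt})_t$ and $H_j=\bigoplus_tH_{jt}$. Define

$$A_{jl}=\sum_th_tc_{jt,lt},\qquad \tilde\Lambda_{jl}=\frac{\langle H_j\varepsilon_j,H_l\varepsilon_l\rangle}{A_{jl}}.$$

Then $\mathbb E\tilde\Lambda=\Lambda$ and $A_{jl}\asymp\operatorname{tr}(H_jH_l)\ge N_{jl}/4$. Fix a matrix $K$ with rows $k_l^\top$ and $\|K\|_F=1$.

**Step I. Known fiber scales.** Let $f(\varepsilon,\varepsilon')$ be the matrix whose $j$-th row is $\sum_l\langle H_j\varepsilon_j,H_l\varepsilon_l'\rangle k_l^\top/A_{jl}$. It is bilinear, and $\tilde\Lambda K=f(\varepsilon,\varepsilon)$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Jensen's inequality, the rotation $(\varepsilon\pm\varepsilon')/\sqrt2$ and Gaussian comparison give, in turn,

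$$\|(\tilde\Lambda-\Lambda)K\|_q\le\|f(\varepsilon,\varepsilon)-f(\varepsilon',\varepsilon')\|_q\le2\|f(\varepsilon,\varepsilon')\|_q\le2C_0\|f(g,g')\|_q,$$

where $g,g'$ are independent standard Gaussian vectors.

Row $j$ of $f(g,g')$ is $g_j^\top Y_j$, where $Y_j=\sum_lH_jH_lg_l'k_l^\top/A_{jl}$. Put $b_j=\sum_l\|k_l\|^2/N_{jl}$, so that $b_j\le w_*$ and $\sum_jb_j\le W$. By independence, $\mathbb E\|Y_j\|_F^2\le Cb_j$. By Cauchy–Schwarz, $\|Y_j\|_F$ is $C\sqrt{w_*b_j}$-Lipschitz in $g'$. Hence $\|Y_j\|_q\le C\sqrt{b_j}$.

Given $g'$, the variable $\|f(g,g')\|_F$ has mean at most $(\sum_j\|Y_j\|_F^2)^{1/2}$ and Lipschitz constant at most $\max_j\|Y_j\|_F$. Therefore

$$\|f(g,g')\|_q\le C\sqrt W+C\sqrt q\Big(\sum_jb_j^{q/2}\Big)^{1/q}\le C\sqrt W+C\sqrt{qw_*}\Big(\frac W{w_*}\Big)^{1/q}\le C\sqrt{W+qw_*}.$$

The last step uses $y^{1/q}\le2\max(1,\sqrt{y/q})$. The same argument with $2q$ and $K=e_j$ shows that $\|\tilde\Lambda e_j\|_{2q}\le C$.

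**Step II. Estimated fiber scales.** Each $\|\hat\varepsilon_I\|^2/c_{II}$ is unbiased for the variance at $I$, and $c_{II}\ge1/v_*$. An average over $S$ cells is a quadratic form in $\varepsilon$ whose matrix has squared Frobenius norm and spectral norm both at most $v_*/S$. By the Hanson–Wright inequality, its $L^{2q}$ error is at most $C(\sqrt{qv_*/S}+qv_*/S)$. Clipping also bounds the error by a constant, so the clipped average has error at most $C\sqrt{qv_*/S}$. It follows that

$$\|\hat h_t-h_t\|_{2q}^2\le C\max_{k\ne m}\frac{qv_*}{d_{-k}}\le\frac{Cq\gamma v_*}{d_m},\qquad \|\hat\nu-\nu\|_q\le C\chi.$$

Write $\hat\Lambda_{jl}=\tilde\Lambda_{jl}(1+\delta_{jl})$. The quantity $|\delta_{jl}|$ is at most $C$ times a fixed weighted average of the $|\hat h_t-h_t|$, so $\|\delta_{jl}\|_{2q}^2\le Cq\gamma v_*/d_m$. By Cauchy–Schwarz in each row,

$$\|(\hat\Lambda-\tilde\Lambda)K\|_F^2\le\sum_j\|\tilde\Lambda e_j\|^2\sum_l\delta_{jl}^2\|k_l\|^2.$$

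The inequalities of Minkowski and Hölder bound the $L^{q/2}$ norm of the right side by $Cq\gamma v_*$. Together with Step I, this proves that for every fixed $K$,

$$\|(\hat\Lambda-\Lambda)K\|_q\le C\chi\|K\|_F.\tag{B.2}$$

**Step III. Inversion.** Let $Q$ project onto the discarded eigenvectors of $\hat\Lambda$. Then

$$(\hat\Lambda^-\Lambda-I)K=-QK-\hat\Lambda^-(\hat\Lambda-\Lambda)K.$$

For $s\ge0$ we have $\|Qe^{s\hat\Lambda}\|\le e^{s/(2C_0)}$ and $\|e^{-s\Lambda}\|\le e^{-s/C_0}$. Integrating the derivative of $Qe^{s\hat\Lambda}e^{-s\Lambda}$ gives

$$QK=-\int_0^\infty Qe^{s\hat\Lambda}(\hat\Lambda-\Lambda)e^{-s\Lambda}K\,ds.$$

This is the usual integral solution of a Sylvester equation (Bhatia, 1997, Chapter VII). The matrix $e^{-s\Lambda}K$ is deterministic, so (B.2) applies inside the integral. Minkowski's inequality gives $\|QK\|_q\le C\chi\|K\|_F$. Hence $\|(\hat\Lambda^-\Lambda-I)K\|_q\le C\chi\|K\|_F$.

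Finally, $\hat\Theta\Sigma=(\hat\nu/\nu)^{M-1}\bigotimes_m(\hat\Lambda_m^-\Lambda_m)$, and all its factors are bounded. Telescoping gives

$$\|(\hat\Theta\Sigma-I)\mathcal T\|_F\le C|\hat\nu-\nu|\,\|\mathcal T\|_F+C\sum_m\|(\hat\Lambda_m^-\Lambda_m-I)\mathcal T_{(m)}\|_F.$$

Taking $L^q$ norms completes the proof. ∎
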